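\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\PP}{\mathbb P}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\hth}{\hat\theta}
\newcommand{\R}{\mathscr R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}

\title{Generalization Bounds for Convergent Reciprocal Learning\\ from a Single Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodemann and Bailie bound the generalization gap and the excess risk of learning
algorithms that modify their own training sample until they converge. Their proofs use
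concentration of empirical measures in Wasserstein distance and, for the excess risk,
symmetrization, chaining and a perturbation analysis of risk minimizers. We derive both
bounds, under the same conditions, from Hoeffding's inequality for one Lipschitz
function. This is possible because the limiting training distribution is the fixed point
of a contraction and is therefore not random. The proof takes about a page and gives
more: the sampling term has order $n^{-1/2}$ in every dimension, and the covering numbers
disappear. It also closes a gap in the original argument for Wasserstein orders $p>1$.
\end{abstract}

\noindent\textbf{Keywords:} Reciprocal Learning, Generalization Bounds, Adaptively
Selected Data, Contraction, Hoeffding's Inequality

\section{Introduction}

Since \citet{vc71}, learning theory has dealt with a predictor that depends on the sample
by controlling many sample averages at once. The need for such uniform control seems
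especially pressing when the dependence runs in both directions, so that the predictor
also shapes the sample. \citet{rjs24} call this situation \emph{reciprocal learning}.

Self-training is a typical case. A classifier is fitted to labeled observations and
assigns labels to some further points. These join the training set, and the classifier is
fitted again. After one round the training set is no longer an i.i.d.\ sample, yet the
classifier will still be judged on the original population. \citet{rb} show that such
procedures generalize if the passage from one training set to the next is a contraction.
We show that this result needs no uniform law of large numbers.

\section{Outline}\label{sec:outline}

Our subject is the main result of \citet{rb} for convergent algorithms with contractive
sample adaptation. It consists of their theorems \emph{Generalization Gap} and
\emph{Excess Risk Bound}, which we restate as Corollary~\ref{cor:rb}.

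The original proof bounds two Wasserstein distances: from the population $\PP$ to the
initial sample $\hP_0$, and from $\hP_0$ to the limiting sample $\hP_c$. The first bound
controls all Lipschitz functions simultaneously and rests on the multiscale concentration
theorem of \citet{fg15}. The excess risk further requires Lipschitz continuity of the risk
minimizer, symmetrization, Dudley's entropy bound and McDiarmid's inequality.

We replace these tools by two observations. First, a contraction has at most one fixed
point. Hence $\hP_c$ is not random, and a Lipschitz function that nearly best separates
$\PP$ from $\hP_c$ can be chosen \emph{before the sample is drawn}. The sample only has to
estimate the mean of that function (Lemma~\ref{lem:main}). Second, the difference between
the losses of two parameters is itself Lipschitz in the data, with just the constant that
the excess risk bound requires. Both bounds thus follow from the same event
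(Theorem~\ref{thm:main}).

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes
notation. Section~\ref{sec:main} states the results. For completeness, its last part
treats the remaining theorems of \citet{rb}, which do not assume a contraction, by
classical methods. Section~\ref{sec:example} shows by example that the dimension-free rate
fails without a contraction, and Section~\ref{sec:discussion} concludes. Proofs are in
Appendix~\ref{app:proofs}; Appendices~\ref{app:lemma}--\ref{app:cor} contain the entire
proof of the main result.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{rb}, from whom we take the setting, the conditions and
the idea of measuring the total movement of the sample by its first step. The fixed-point
view of reciprocal learning is due to \citet{rjs24}. When recalling that convergence
theorem, Rodemann and Bailie remark that the limit does not depend on the initial sample,
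but their proofs do not use this fact. Our contribution is to use it in place of uniform
concentration. We know of no earlier proof of their bounds along these lines.

\subsection{Connections to Performative Prediction}

\citet{perdomo20} analyze repeated risk minimization as a contraction when predictions
affect the population. \citet{plt26} prove generalization bounds in that setting. They
again combine the theorem of \citet{fg15} with a bound on the movement of the sample.

\subsection{Connections to Dimension-Free Generalization}

\citet{park22} use contraction to obtain dimension-independent bounds for stochastic
gradient descent, by covering the reachable parameters with a small set. In our setting
the set of possible limiting distributions is a single point. \citet{zl22} give bounds for
distributionally robust optimization that depend on the hypothesis class only through one
loss function.

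Our elementary ingredients are all known. Bounding a nonrandom supremum through one
near-maximizer is how the best predictor in a class is usually handled in the analysis of
empirical risk minimization (ERM). Bounding the distance to a fixed point without summing
a geometric series follows \citet{palais07}. That a function can be both strongly convex
and Lipschitz only on a bounded domain is folklore in convex optimization.

\section{The Reciprocal Learning Framework}\label{sec:setup}

Observations lie in a set $\Z\subset\mathbb R^d$ of diameter $D\in(0,\infty)$, and
parameters in a subset $\Theta$ of a Euclidean space. All norms are Euclidean. As in
\citet{rb}, we fix $1\le p<d/2$ and $\delta\in(0,1)$. Let $\mathcal P(\Z)$ be the set of
Borel probability measures on $\Z$, and write $Pf=\int f\,\mathrm dP$. A loss
$\ell:\Theta\times\Z\to\mathbb R$ has risk $\R(P,\theta)=P\ell(\theta,\cdot)$. The
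population law is $\PP$, and $\R_\Theta=\inf_{\theta\in\Theta}\R(\PP,\theta)$.

\begin{definition}[Reciprocal Learning]
Let $\hP_0$ be the empirical distribution of $n$ independent draws from $\PP$. Given a
rule $\hth(P)$ that selects a minimizer of $\R(P,\cdot)$ and a sample adaptation function
$f_s:\Theta\times\mathcal P(\Z)\to\mathcal P(\Z)$, put
\[
 \Phi(P)=f_s(\hth(P),P),\qquad \hP_{t+1}=\Phi(\hP_t),\qquad \hth_t=\hth(\hP_t).
\]
If the sample $\hP_1$ has size $n_1$, the number of points changed in the first round is
$m=\sup_A|n_1\hP_1(A)-n\hP_0(A)|$, where $A$ ranges over Borel sets. This number may be
random.
\end{definition}

The adaptation may be randomized. Round $t$ then applies $\Phi_{\omega_t}$, where the
seeds $\omega_t$ are i.i.d.\ and independent of the sample, and $\Phi_\omega(P)$ is
jointly measurable.\footnote{If one seed, independent of the sample, serves for the whole
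run, condition on it. In their appendix, \citet{rb} formalize Condition~\ref{c:lip} below
as $W_p(\Phi_\omega(P),\Phi_{\omega'}(Q))\le L_sW_p(P,Q)$ for all $P,Q$ and almost all
pairs $(\omega,\omega')$. Taking $P=Q$ shows that almost all $\Phi_\omega$ then coincide,
so this version reduces to deterministic $\Phi$.\label{fn:seeds}}

\begin{definition}[Distances]
The Wasserstein distance $W_p(P,Q)$ is the infimum of $(\E\|Z-Z'\|^p)^{1/p}$ over all
couplings of $Z\sim P$ and $Z'\sim Q$. We also set
\[
 \Delta(P,Q)=\sup\{Pf-Qf : f:\Z\to\mathbb R\text{ is $1$-Lipschitz}\}.
\]
\end{definition}

Both are symmetric, satisfy the triangle inequality and are at most $D$. For every
coupling and every $1$-Lipschitz $f$ we have $Pf-Qf\le\E\|Z-Z'\|$, so $\Delta\le W_p$ by
Jensen's inequality. We will not need the Kantorovich--Rubinstein identity $\Delta=W_1$.

\section{Is One Test Function Enough?}\label{sec:main}

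We use the four conditions of \citet{rb}.

\begin{condition}[Regularity of Loss]\label{c:loss}
\textbf{(A)} For each $\theta$, the function $\ell(\theta,\cdot)$ is $L_\ell$-Lipschitz.
\textbf{(B)} For each $z$, the function $\ell(\cdot,z)$ is $L_\ell$-Lipschitz and
continuously differentiable. For each $\theta$, the map $z\mapsto\nabla_\theta\ell(\theta,z)$
is $\kappa$-Lipschitz.
\end{condition}

\begin{condition}[Strong Convexity]\label{c:convex}
For some $\gamma>0$ and all $\theta,\theta',z$,
\[
 \ell(\theta',z)\ge\ell(\theta,z)+\langle\nabla_\theta\ell(\theta,z),\theta'-\theta\rangle
 +\tfrac\gamma2\|\theta'-\theta\|^2 .
\]
\end{condition}

\begin{condition}[Convergence]\label{c:conv}
There is a pair $(\hth_c,\hP_c)$, possibly random, such that
$\|\hth_t-\hth_c\|+W_p(\hP_t,\hP_c)\to0$ almost surely.
\end{condition}

\begin{condition}[Lipschitz Sample Adaptation]\label{c:lip}
Almost surely, $W_p(\Phi(P),\Phi(Q))\le L_sW_p(P,Q)$ for all $P,Q\in\mathcal P(\Z)$.
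\end{condition}

The sample enters our bounds through a property of single averages.

\begin{definition}[Admissible Radius]
A nonrandom number $\rho\ge0$ is \emph{admissible} if
$\Pr(\PP f-\hP_0f>\rho)\le\delta$ for each fixed $1$-Lipschitz $f:\Z\to\mathbb R$.
\end{definition}

The inequality of \citet{hoeffding63} states that an average of $n$ independent variables
with values in an interval of length $D$ falls below its mean by more than $s>0$ with
probability at most $\exp(-2ns^2/D^2)$. A $1$-Lipschitz function on $\Z$ takes values in
such an interval. Therefore
\[
 \epsilon:=D\sqrt{\frac{\log(1/\delta)}{2n}}
\]
is admissible. This is the only concentration result in the main proof. For $L_s<1$, put
\[
 \beta:=\frac{(m/n)^{1/p}D}{1-L_s}.
\]

\begin{lemma}[Location of the Limit]\label{lem:main}
Assume Conditions~\ref{c:conv} and~\ref{c:lip} with $L_s<1$, and let $\rho$ be admissible.
Then $\Delta(\PP,\hP_c)\le\rho+\beta$ with probability at least $1-\delta$.
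\end{lemma}

\subsection{Bounds for the Convergent Solution}

\begin{theorem}[Dimension-Free Gap and Excess Risk]\label{thm:main}
Assume Conditions~\ref{c:loss}(A), \ref{c:conv} and~\ref{c:lip} with $L_s<1$. Let $\rho$
be admissible, for instance $\rho=\epsilon$. With probability at least $1-\delta$,
\begin{equation}\label{eq:gap}
 \sup_{\theta\in\Theta}\bigl|\R(\PP,\theta)-\R(\hP_c,\theta)\bigr|\le L_\ell(\rho+\beta).
\end{equation}
If moreover $\Theta$ is convex and Conditions~\ref{c:loss}(B) and~\ref{c:convex} hold,
then on the same event
\begin{equation}\label{eq:excess}
 \R(\PP,\hth_c)-\R_\Theta\le L_\ell\min\{2,\kappa/\gamma\}\,(\rho+\beta).
\end{equation}
\end{theorem}

The original bounds involve two further quantities,
\[
 r:=\left(\frac{\log(C_a/\delta)}{C_bn}\right)^{p/d},\qquad
 \mathfrak C:=\sup_{Q\in\mathcal P(\Z)}\int_0^\infty
 \sqrt{\log\mathcal N(\mathcal L_0,L_2(Q),s)}\,\mathrm ds .
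\]
Here $C_a$ and $C_b$ depend only on $p,d,D$, and $\mathcal N$ denotes the covering number of
$\mathcal L_0=\{\ell(\theta,\cdot)-\ell(\theta,z_0):\theta\in\Theta\}$ for a fixed
$z_0\in\Z$. The next result uses only that $\mathfrak C\ge0$.

\begin{cor}[The Bounds of Rodemann and Bailie]\label{cor:rb}
Take $C_a=1$ and $C_b=2D^{-d/p}$, or any constants for which
$\Pr(W_p(\PP,\hP_0)>r)\le\delta$. Then $r$ is admissible. Under the assumptions for
\eqref{eq:gap} and \eqref{eq:excess} respectively, with probability at least $1-\delta$,
\begin{align}
 \R(\PP,\hth_c)&\le\R(\hP_c,\hth_c)+L_\ell r+\frac{L_\ell(m/n)^{1/p}D}{1-L_s},
 \label{eq:rbgap}\\
 \R(\PP,\hth_c)-\R_\Theta&\le L_\ell r+\frac{L_\ell(\kappa/\gamma)(m/n)^{1/p}D}{1-L_s}
 +\frac{24\,\mathfrak C}{\sqrt n}+L_\ell D\sqrt{\frac{\log(1/\delta)}{2n}}.
 \label{eq:rbexcess}
\end{align}
\end{cor}

The original statement of \eqref{eq:rbexcess} also requires $\Theta$ to be closed and has
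confidence $1-2\delta$.

The constants need a comment. \citet{rb} take them from a lemma asserting that
$\Pr(W_p(\PP,\hP_0)>r)\le\delta$. This is correct for $p=1$. However, Theorem~2 of
\citet{fg15} concerns $W_p^p$, so for $W_p$ it gives the exponent $1/d$ in place of $p/d$;
\citet{plt26} state it in that form. For $p>1$ the lemma fails for every choice of
constants (Section~\ref{sec:example}). Corollary~\ref{cor:rb} shows that \eqref{eq:rbgap}
and \eqref{eq:rbexcess} nevertheless hold with the exponent $p/d$.

\subsection{Bounds at Finite Iterations}

Nothing in this section is used for the results above. We first note that
Theorem~\ref{thm:main} has an anytime-valid form. The proof of Lemma~\ref{lem:main} shows
that $\hP_c$ is a fixed point within distance $\beta$ of $\hP_0$, so
$W_p(\hP_T,\hP_c)\le L_s^T\beta$. The proof of the theorem then gives \eqref{eq:gap} and
\eqref{eq:excess} for $(\hth_T,\hP_T)$, simultaneously for all $T$, with $\beta$ replaced
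by $(1+L_s^T)\beta$.

Without a contraction, uniform control of the sample is needed again, and we claim no new
method. Write $\beta_T=(m/n)^{1/p}D\sum_{t=0}^{T-1}L_s^t$, and let $r$ be as in
Corollary~\ref{cor:rb}.

\begin{prop}[Bounds Without Contraction]\label{prop:rest}
Assume Condition~\ref{c:loss}(A). In (b) and (c), assume also Condition~\ref{c:lip}, with
any $L_s$ and with deterministic $\Phi$ (see Footnote~\ref{fn:seeds}).
\begin{enumerate}
\item[(a)] With probability at least $1-2\delta$, for all $\theta\in\Theta$,
\[
 \R(\PP,\theta)-\R_\Theta\le\R(\hP_0,\theta)-\R(\hP_0,\hth_0)
 +L_\ell r+24\,\mathfrak C/\sqrt n+L_\ell\epsilon .
\]
\item[(b)] If $\Theta$ is convex and Conditions~\ref{c:loss}(B) and~\ref{c:convex} hold,
then for all $T$,
\[
 \R(\hP_0,\hth_T)-\R(\hP_0,\hth_0)\le L_\ell(\kappa/\gamma)\beta_T .
\]
\item[(c)] With probability at least $1-\delta$, for all $T$,
\[
 \R(\PP,\hth_T)-\R(\hP_T,\hth_T)\le
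 12\sqrt d\,L_\ell D\left(\frac{\log(e/\delta)}{n}\right)^{1/d}+L_\ell\beta_T .
\]
\end{enumerate}
\end{prop}

With $\theta=\hth_c$ or $\theta=\hth_T$, part~(a) gives the two data-dependent excess risk
bounds of \citet{rb}. Together with (b) it gives their anytime-valid excess risk bound.
Part~(c) is their anytime-valid generalization gap when $p=1$. When $p>1$, the exponent
$1/d$ cannot be improved to their $p/d$, as we now show.

\section{Example: Memorizing the Sample}\label{sec:example}

We adapt a standard volume argument \citep[compare][Section~1.2]{fg15}. Let $\PP$ be
uniform on $\Z=[0,1]^d$, let $\Theta=\Z^n$, and take the $1$-Lipschitz loss
$\ell(\theta,z)=\min_{i\le n}\|z-\theta_i\|$. Let $\Phi$ be the identity, so that $L_s=1$
and $m=\beta_T=0$. Choosing $\theta$ equal to the sample shows that ERM attains training
risk zero.

For any $\theta$, the points within distance $s=n^{-1/d}/4$ of some $\theta_i$ have volume
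at most $n(2s)^d\le1/2$. Hence $\R(\PP,\theta)\ge s/2$. For every sample and every $T$,
\[
 W_p(\PP,\hP_0)\ \ge\ \R(\PP,\hth_T)-\R(\hP_T,\hth_T)\ \ge\ n^{-1/d}/8 .
\]
If $p>1$, the right side exceeds $r$ for large $n$, whatever the constants
$C_a(p,d,D)$ and $C_b(p,d,D)$. The example also shows that convergence with $L_s=1$ does
not give a dimension-free rate.

\section{Discussion and Outlook}\label{sec:discussion}

The short proof explains what the convergent bounds measure. The algorithm alone
determines $\hP_c$, and the sample serves to certify that this distribution is close to
$\PP$. Indeed, $\PP f-\hP_cf=\E[\hP_0f-\hP_cf]\le\E\beta$ for every $1$-Lipschitz $f$. So
when $m$ is nonrandom, \eqref{eq:gap} and \eqref{eq:excess} hold almost surely with
$\rho=0$.

This also shows how strong the contraction hypothesis is: $\E\beta$ can be small only for
populations near one distribution that is fixed in advance. We use
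Condition~\ref{c:lip} as stated, for all pairs of distributions. If it were weakened to
hold only along the realized path, the limit could depend on the sample and our argument
would not apply. A natural next case is an algorithm with few fixed points, where one test
function could be assigned to each.

\begin{thebibliography}{99}

\bibitem[Dudley(1967)]{dudley67}
R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian
processes. \emph{Journal of Functional Analysis}, 1:290--330, 1967.

\bibitem[Dudley(1969)]{dudley69}
R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Annals of
Mathematical Statistics}, 40:40--50, 1969.

\bibitem[Fournier and Guillin(2015)]{fg15}
N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the
empirical measure. \emph{Probability Theory and Related Fields}, 162:707--738, 2015.

\bibitem[Hoeffding(1963)]{hoeffding63}
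W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[McDiarmid(1989)]{mcdiarmid89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics},
pages 148--188. Cambridge University Press, 1989.

\bibitem[Palais(2007)]{palais07}
R.~S. Palais. A simple proof of the Banach contraction principle. \emph{Journal of Fixed
Point Theory and Applications}, 2:221--223, 2007.

\bibitem[Park et~al.(2022)]{park22}
S.~Park, U.~\c{S}im\c{s}ekli, and M.~A. Erdogdu. Generalization bounds for stochastic
gradient descent via localized $\varepsilon$-covers. In \emph{NeurIPS}, 2022.
arXiv:2209.08951.

\bibitem[Perdomo et~al.(2020)]{perdomo20}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In
\emph{ICML}, 2020.

\bibitem[Rodemann and Bailie(2025)]{rb}
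J.~Rodemann and J.~Bailie. Generalization bounds and stopping rules for learning with
adaptively selected data. arXiv:2505.07367, 2025. Revised December 2026.

\bibitem[Rodemann et~al.(2024)]{rjs24}
J.~Rodemann, C.~Jansen, and G.~Schollmeyer. Reciprocal learning. In \emph{NeurIPS}, 2024.
arXiv:2408.06257.

\bibitem[Rodemann et~al.(2026)]{plt26}
J.~Rodemann, U.~Fischer-Abaigar, J.~Bailie, and K.~Muandet. Performative learning theory.
In \emph{ICML}, 2026. arXiv:2602.04402.

\bibitem[van Handel(2016)]{vh16}
R.~van Handel. \emph{Probability in High Dimension}. APC 550 lecture notes, Princeton
University, 2016.

\bibitem[Vapnik and Chervonenkis(1971)]{vc71}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies
of events to their probabilities. \emph{Theory of Probability and Its Applications},
16:264--280, 1971.

\bibitem[Weed and Bach(2019)]{wb19}
J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical
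measures in Wasserstein distance. \emph{Bernoulli}, 25:2620--2648, 2019.

\bibitem[Zeng and Lam(2022)]{zl22}
Y.~Zeng and H.~Lam. Generalization bounds with minimal dependency on hypothesis class via
distributionally robust optimization. In \emph{NeurIPS}, 2022. arXiv:2106.11180.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\noindent\textbf{Claim.} \emph{Under Conditions~\ref{c:conv} and~\ref{c:lip} with $L_s<1$,
every admissible $\rho$ satisfies $\Pr(\Delta(\PP,\hP_c)>\rho+\beta)\le\delta$.}

\begin{proof}
\emph{The limit is not random.} Suppose first that $\Phi$ is deterministic. Letting
$t\to\infty$ in $\hP_{t+1}=\Phi(\hP_t)$ gives $\Phi(\hP_c)=\hP_c$. A contraction has at
most one fixed point, so $\hP_c$ is almost surely constant.

With random seeds, consider the bounded, $2$-Lipschitz function
$h(Q)=\E_\omega W_p(\Phi_\omega(Q),Q)$. Since $\omega_{t+1}$ is independent of $\hP_t$,
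bounded convergence gives
\[
 \E h(\hP_c)=\lim_t\E h(\hP_t)=\lim_t\E W_p(\hP_{t+1},\hP_t)=0 .
\]
Any two zeros of $h$ are fixed by almost every contraction $\Phi_\omega$, so they are
equal. Again $\hP_c$ is almost surely constant, and the map $\Phi=\Phi_{\omega_1}$ of the
first round almost surely fixes it.

\emph{The limit is close to the sample.} If $n_1\ge n$, then for every Borel set $A$,
\[
 n\hP_1(A)-n\hP_0(A)\le n_1\hP_1(A)-n\hP_0(A)\le m .
\]
If $n_1\le n$, then likewise $n\hP_0(A)-n\hP_1(A)\le m$. In either case $\hP_0$ and
$\hP_1$ have common mass at least $1-m/n$. Leaving this mass in place and moving the rest
by at most $D$ gives $W_p(\hP_0,\hP_1)\le(m/n)^{1/p}D$. Therefore
\[
 W_p(\hP_0,\hP_c)\le W_p(\hP_0,\hP_1)+W_p(\Phi(\hP_0),\Phi(\hP_c))
 \le(m/n)^{1/p}D+L_sW_p(\hP_0,\hP_c),
\]
that is, $W_p(\hP_0,\hP_c)\le\beta$ almost surely.

\emph{One test function.} Let $\eta>0$. As neither $\PP$ nor $\hP_c$ is random, there is a
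nonrandom $1$-Lipschitz $f$ with $\PP f-\hP_cf\ge\Delta(\PP,\hP_c)-\eta$. Almost surely,
\[
 \Delta(\PP,\hP_c)-\eta\le(\PP f-\hP_0f)+(\hP_0f-\hP_cf)\le(\PP f-\hP_0f)+\beta .
\]
Admissibility gives $\Pr(\Delta(\PP,\hP_c)>\rho+\beta+\eta)\le\delta$. Now let
$\eta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\noindent\textbf{Claim.} \emph{Under their respective assumptions, \eqref{eq:gap} and
\eqref{eq:excess} hold almost surely on the event $\Delta(\PP,\hP_c)\le\rho+\beta$ of
Lemma~\ref{lem:main}.}

\begin{proof}
Inequality~\eqref{eq:gap} follows from the definition of $\Delta$, because each
$\ell(\theta,\cdot)$ is $L_\ell$-Lipschitz.

For \eqref{eq:excess}, fix $t$ and $\theta\in\Theta$. Put $u=\theta-\hth_t$ and
$\varphi(s)=\R(\hP_t,\hth_t+su)$ for $s\in[0,1]$. By Condition~\ref{c:loss}(B) we may
differentiate under the integral, and $\varphi'(1)\le L_\ell\|u\|$. Minimality of $\hth_t$
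gives $\varphi'(0)\ge0$. Adding the strong convexity inequalities at the two endpoints
gives $\varphi'(1)-\varphi'(0)\ge\gamma\|u\|^2$. Hence $\|u\|\le L_\ell/\gamma$.

Consider the loss difference
\[
 g(z)=\ell(\hth_t,z)-\ell(\theta,z)
 =-\int_0^1\langle\nabla_\theta\ell(\hth_t+su,z),u\rangle\,\mathrm ds .
\]
By the first expression $g$ is $2L_\ell$-Lipschitz, and by the second it is
$\kappa\|u\|$-Lipschitz. So it is $K$-Lipschitz with $K=L_\ell\min\{2,\kappa/\gamma\}$.
Minimality also gives $\hP_tg\le0$. Thus, for every $P\in\mathcal P(\Z)$,
\begin{equation}\label{eq:erm}
 \R(P,\hth_t)-\R(P,\theta)=Pg\le Pg-\hP_tg\le K\,\Delta(P,\hP_t).
\end{equation}
Take $P=\PP$ and let $t\to\infty$. The risk $\R(\PP,\cdot)$ is Lipschitz and
$\Delta(\hP_t,\hP_c)\le W_p(\hP_t,\hP_c)\to0$, so
$\R(\PP,\hth_c)-\R(\PP,\theta)\le K\Delta(\PP,\hP_c)$. The supremum over $\theta$ gives
\eqref{eq:excess}.
\end{proof}

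\subsection{Proof of Corollary~\ref{cor:rb}}\label{app:cor}

\noindent\textbf{Claim.} \emph{For either choice of constants, $r$ is admissible and
Theorem~\ref{thm:main} implies \eqref{eq:rbgap} and \eqref{eq:rbexcess}.}

\begin{proof}
Let $x=\log(1/\delta)/(2n)$. For the explicit constants, $p/d<1/2$ gives
\[
 r=Dx^{p/d}\ge D\min\{\sqrt x,1\}=\min\{\epsilon,D\}.
\]
Both $\epsilon$ and, trivially, $D$ are admissible, hence so is $r$. For the other choice
of constants, admissibility follows from $\PP f-\hP_0f\le W_p(\PP,\hP_0)$.

Apply the theorem with $\rho=\min\{r,\epsilon\}$. Then \eqref{eq:gap} implies
\eqref{eq:rbgap}, and \eqref{eq:excess} implies \eqref{eq:rbexcess} because
$\min\{2,\kappa/\gamma\}(\rho+\beta)\le r+\epsilon+(\kappa/\gamma)\beta$.
\end{proof}

This completes the proof of the main result.

\subsection{Proof of Proposition~\ref{prop:rest}}

This supplementary proof uses two standard facts. First, a function of $n$ independent
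variables that changes by at most $B/n$ when one variable changes exceeds its mean by more
than $B\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$ \citep{mcdiarmid89}.
Second, symmetrization and the entropy bound of \citet{dudley67} give
$\E\sup_{g\in\mathcal L_0}(\PP g-\hP_0g)\le24\,\mathfrak C/\sqrt n$
\citep[see][Chapters~5 and~7]{vh16}.

\begin{proof}
(a) By these two facts with $B=L_\ell D$, with probability at least $1-\delta$,
\[
 \sup_\theta\,[\R(\PP,\theta)-\R(\hP_0,\theta)]\le24\,\mathfrak C/\sqrt n+L_\ell\epsilon .
\]
Next, $\R_\Theta\ge\R(\hP_0,\hth_0)-L_\ell D$ is finite. For $\eta>0$, choose a nonrandom
$\theta'$ with $\R(\PP,\theta')\le\R_\Theta+\eta$. Then
$\R(\hP_0,\hth_0)-\R_\Theta\le\R(\hP_0,\theta')-\R(\PP,\theta')+\eta$. Admissibility of $r$
and $\eta\downarrow0$ give $\R(\hP_0,\hth_0)-\R_\Theta\le L_\ell r$ with probability at
least $1-\delta$. Adding the two bounds proves (a).

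(b) The first-step bound in Appendix~\ref{app:lemma} and Condition~\ref{c:lip} give
$W_p(\hP_t,\hP_{t+1})\le L_s^t(m/n)^{1/p}D$. As in \citet{rb}, summing yields
$W_p(\hP_0,\hP_T)\le\beta_T$. Now apply \eqref{eq:erm}, whose proof used neither
convergence nor contraction, with $P=\hP_0$, $t=T$ and $\theta=\hth_0$.

(c) The gap is at most $L_\ell\Delta(\PP,\hP_0)+L_\ell\beta_T$. We bound the first term by
the partition argument of \citet{dudley69}; see also \citet{wb19}. Enclose $\Z$ in a cube
of side $D$, and at level $k$ partition it into $2^{kd}$ dyadic cells. Fix a point of $\Z$
in each cell that meets $\Z$. For a $1$-Lipschitz $f$, let $f_k$ be equal, on each
level-$k$ cell, to the value of $f$ at that point. Then $f_0$ is constant,
$|f_k-f_{k-1}|\le\sqrt d\,D2^{1-k}$ and $|f-f_J|\le\sqrt d\,D2^{-J}$. By the
Cauchy--Schwarz inequality, summing over level-$k$ cells $A$,
\[
 \E\sum_A|\PP(A)-\hP_0(A)|\le\sum_A\sqrt{\PP(A)/n}\le2^{kd/2}/\sqrt n .
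\]
Take $J=\lfloor(\log_2n)/d\rfloor$ and write $f=f_0+\sum_{k=1}^J(f_k-f_{k-1})+(f-f_J)$.
Since $d\ge3$,
\[
 \E\Delta(\PP,\hP_0)\le2\sqrt d\,D\Bigl(2^{-J}+n^{-1/2}\sum_{k=1}^J2^{k(d/2-1)}\Bigr)
 \le11\sqrt d\,Dn^{-1/d}.
\]
By the first fact with $B=D$, and since $\Delta\le D$, the distance $\Delta(\PP,\hP_0)$
exceeds its mean by more than $\min\{\epsilon,D\}$ with probability at most $\delta$.
Finally, $\min\{\epsilon,D\}\le D(\log(e/\delta)/n)^{1/d}$, which proves (c).
\end{proof}

\end{document}
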